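\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\trianglerighteq}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\bn}{\mathbf n}
\title{Matrix Multiplication from Reusable Separators:\\
A Short Constructive Proof of $\omega\le9/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof that, for every $\gamma>0$, an explicit recursive
algorithm multiplies $n\times n$ integer matrices in $O(n^{9/4+\gamma})$
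integer operations. The bound $\omega\le9/4$ is due to
OpenAI~\cite{openai}, and this constructive form of it to
Pass~\cite{pass}.

The new ingredient is a separation lemma whose auxiliary polynomial
product can be \emph{used again}. With it, one induction turns a tensor
product of four polynomial multiplications into a direct sum of identical
matrix products, and the classical conversion of Bini and Sch\"onhage
gives the algorithm. The proof needs no spectral points, tensor values or
entropy estimates. Tensor powers and symmetrization occur only inside
that classical conversion.
\end{abstract}

\section{Introduction}

Let $\omega$ be the least real number such that $n\times n$ matrices can
be multiplied in $n^{\omega+o(1)}$ arithmetic operations. The first
bound below $3$ is Strassen's~\cite{strassen69}. By the work of
Bini~\cite{bini} and Sch\"onhage~\cite{schonhage}, a bound on $\omega$
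follows from any approximate identity that computes several independent
matrix products cheaply. For almost forty years the best such identities
came from the laser method~\cite{strassen87,cw90}, which eventually gave
$\omega<2.371177$~\cite{dupont}.

OpenAI~\cite{openai} proved $\omega\le9/4$ over $\mathbb C$ by studying
polynomial multiplication through Strassen's asymptotic
spectrum~\cite{strassen88}. L\"u~\cite{lu} and Amanov, van den Berg and
Zuiddam~\cite{abz} carried the spectral proof to every characteristic.
Li~\cite{li} and Do\u{g}an, Lysikov, Sakabe and Walter~\cite{dlsw}
simplified it, replacing spectral points by versions of the
Coppersmith--Winograd value. Pass~\cite{pass} merged OpenAI's two
polynomial degenerations into one gadget and obtained an explicit integer
algorithm.\footnote{Section~1.4 of~\cite{dlsw} also reports a proof by
Filmus, based on tensor value and asymptotic cancellation, and a
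constructive proof by Shpilka. We know these two works only from that
account, and our comparisons do not cover them.}

The proofs in~\cite{openai,abz,li,dlsw,pass} share an amplification
stage. Each relies on a separation step that loses a constant factor.
Each absorbs the loss by passing to a high tensor power and selecting
summands of one type, and then needs a way to iterate the result:
an asymptotic functional in~\cite{openai,abz,li,dlsw}, and symmetrized
products in many variables in~\cite{pass}. We remove this stage. We show
that separation can be repeated arbitrarily often while the constant is
paid only once, and deduce the main theorem of~\cite{pass} directly.

\begin{theorem}\label{thm:main}
Let $\gamma>0$. There is an explicit recursive algorithm that computes
the product of two $n\times n$ integer matrices, for all $n\ge1$, using
$O(n^{9/4+\gamma})$ additions, subtractions and multiplications of
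integers. Hence $\omega\le9/4$.
\end{theorem}

The implied constant depends on $\gamma$ and is far too large for
practical use.

\subsection{Our techniques}

Write $P_{a,b}$ for the multiplication of a polynomial with $a$
coefficients by one with $b$ coefficients. It costs $a+b-1$ scalar
multiplications. Fix a large integer $c$ and put $w=c+2$.

\paragraph{Splitting a polynomial product.}
Pass's gadget turns $c$ copies of a polynomial product into $w$ slightly
shorter products, all with the same left input. We would like to apply it
again to each of these, and so on, down to products of scalars. This
describes a $w$-ary tree. For height $D$, it is enough to start with
polynomials of length about $(1+3/(2c))^D$.

\paragraph{The cost of separation.}
Before we can treat the $w$ children separately, their left inputs must
be made independent. The known separation lemma does this by tensoring
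with an auxiliary product $P_{w,b}$, which we call a \emph{separator}.
Each child is left with a factor $P_{1,b}$, which becomes a matrix
dimension. With the natural choice $b=w$, we pay $2w-1$ for $w$ children.
So each level of the tree loses a factor of about $2$, while the gadget
gains only $1+2/c$.

\paragraph{Reusing the separator.}
Our observation is that a wider separator $P_{wa,b}$ also separates the
children, and leaves each of them with a whole $P_{a,b}$. That factor is
the separator for the next step. Thus a single separator of width $w^n$
handles $n$ levels, at total cost $O(w^n)$ instead of $(2w)^n$. It also
supplies the $c$ copies that the gadget consumes, since its right input
can be cut into $c$ pieces at each step. What remains at the end is
$P_{1,m}$ with $m\approx(w/c)^n$.

\paragraph{The resulting identity.}
A node of the tree may share either input or the output among its
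children, so we use three separators. At a leaf, their three remainders
form a matrix product whose dimensions multiply to about $(1+2/c)^D$.
The separators cost $O(w^D)$, and they deliver $w^D/\mathrm{poly}(D)$
independent leaves. Up to a factor polynomial in $D$, each matrix product
therefore costs as much as the root. This gives every exponent above
\[
 \frac{3\log(1+3/(2c))}{\log(1+2/c)},
 \qquad\text{which tends to }\frac94\text{ as }c\to\infty.
\]

\paragraph{What is borrowed.}
Lemma~\ref{lem:gadget} and its proof are due to Pass, who generalized a
degeneration of OpenAI. Keeping $c$ fixed while the two lengths grow in
turn also follows~\cite{pass}. The case $a=1$ of
Lemma~\ref{lem:separate} is OpenAI's separation, in the form given
in~\cite{abz,dlsw}. Li~\cite{li} remarked that the bound can be obtained
over $\Z$, and we use his evaluation points. Our contribution is the case
$a>1$ of Lemma~\ref{lem:separate} and its use in Lemma~\ref{lem:step} and
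Theorem~\ref{thm:tree}. Every step is proved below.

\section{Tensors and splittings}

This section fixes notation and recalls three standard facts. Their
proofs are in Appendix~\ref{app:standard}.

\subsection{Polynomial and matrix products}

A \emph{tensor} is a trilinear form $T=\sum t_{ijk}x_iy_jz_k$ with
integer coefficients. It represents the bilinear map with inputs $x,y$
whose $k$th output is the coefficient of $z_k$. The $x$-, $y$- and
$z$-variables have \emph{roles} $1$, $2$ and $3$. We identify tensors that
differ by renaming variables within each role. We write $T^{(\ell)}$ for
$T$ with its roles shifted cyclically so that role $1$ becomes role $\ell$.

The direct sum $T\oplus T'$ is the sum on disjoint variables. The product
$T\otimes T'$ is $\sum t_{ijk}t'_{i'j'k'}\,x_{ii'}y_{jj'}z_{kk'}$, and it
distributes over $\oplus$. The tensor $\unit R=\sum_{i=1}^Rx_iy_iz_i$
represents $R$ scalar multiplications, and $\unit N\otimes T$ is the
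direct sum of $N$ copies of $T$.

A polynomial $A(u)$ has \emph{length} $a$ if $\deg A<a$, and $[u^k]A$ is
its $k$th coefficient. Multiplication of polynomials of lengths $a$ and
$b$ is the tensor
\[
 P_{a,b}=\sum_{0\le i<a}\ \sum_{0\le j<b}x_iy_jz_{i+j}.
\]
Exchanging roles $1$ and $2$ turns $P_{a,b}$ into $P_{b,a}$.
Since $P_{1,m}=x\sum_jy_jz_j$, the tensor
\begin{equation}\label{eq:matrix}
 M(m_1,m_2,m_3):=P_{1,m_1}^{(1)}\otimes P_{1,m_2}^{(2)}\otimes P_{1,m_3}^{(3)}
 =\sum_{i<m_2,\ j<m_3,\ k<m_1}x_{ij}y_{jk}z_{ki}
\end{equation}
multiplies an $m_2\times m_3$ matrix by an $m_3\times m_1$ matrix. We
call it a \emph{matrix product} of \emph{volume} $m_1m_2m_3$.

\subsection{Degenerations and splittings}

\begin{definition}[Degeneration]
We write $T\dg S$ if one can replace each variable of $T$ by a linear
form in the variables of $S$ of the same role, with coefficients in
$\Z[\eps,\eps^{-1}]$, so that $T$ becomes $S+\eps S'$ with $S'$
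polynomial in $\eps$.
\end{definition}

Equivalently, we can encode each input of $S$ linearly, apply $T$, and
decode linearly to get the output of $S$ modulo $\eps$. The decoder is
the transpose of the substitution in role $3$.

\begin{lemma}[Rules]\label{lem:rules}
The relation $\dg$ is transitive and is preserved by permuting the roles.
If $T\dg S$ and $T'\dg S'$, then $T\oplus T'\dg S\oplus S'$ and
$T\otimes T'\dg S\otimes S'$.
\end{lemma}

We use these rules without further mention.

\begin{lemma}[Evaluation]\label{lem:evaluation}
For all $a,b\ge1$, we have $\unit{a+b-1}\dg P_{a,b}$.
\end{lemma}

An \emph{integer identity} for $S$ with $R$ multiplications is an exact
equality $S=\sum_{\nu=1}^R\alpha_\nu(x)\beta_\nu(y)\delta_\nu(z)$ in
which all the linear forms have integer coefficients.

\begin{lemma}[Bini~\cite{bini}, Sch\"onhage~\cite{schonhage}]\label{lem:exact}
Let $M$ be a matrix product of volume $v\ge2$, and let $\tau>0$. From a
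degeneration $\unit R\dg\unit N\otimes M$ with $R/N<v^{\tau/3}$, one can
construct positive integers $K,V,r$ with $V\ge2$ and $r<V^\tau$, and an
integer identity for $\unit K\otimes M(V,V,V)$ with $rK$ multiplications.
\end{lemma}

From now on, $c\ge2$ is an integer and $w=c+2$.

\begin{definition}[Splitting]
A sum $T_0+\dots+T_{w-1}$ \emph{shares role $\ell$} if its summands have
the same variables in role $\ell$ and pairwise disjoint variables in the
other two roles. A tensor $T$ \emph{splits along role $\ell$} into
$T_0,\dots,T_{w-1}$ if
\[
 P_{1,c}^{(\ell)}\otimes T\ \dg\ T_0+\dots+T_{w-1}
\]
and the sum on the right shares role $\ell$.
\end{definition}

The left side is the sum of $c$ copies of $T$ with common variables in
role $\ell$. Hence any permutation of the three roles carries a splitting
to a splitting.

\section{Constructing and separating splittings}

We first split a polynomial product, and then show how a separator makes
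the pieces independent.

\subsection{The gadget}

The next lemma is~\cite[Theorem~3.1]{pass}, which
extends~\cite[Lemma~4.2]{openai}. We include the proof.

\begin{lemma}[Splitting a polynomial product]\label{lem:gadget}
Let $a,b,t\ge1$ be integers with $ct\ge a+2b-1$. Then $P_{a,b+t}$ splits
along role $1$ into $c+1$ copies of $P_{a,b}$ and one copy of $P_{a,b}$
with roles $2$ and $3$ exchanged.
\end{lemma}

\begin{proof}
Put $s=a+b-1$, so that $ct\ge s+b$. The tensor $P_{1,c}\otimes P_{a,b+t}$
multiplies one polynomial $A$ of length $a$ by $c$ polynomials
$B_1,\dots,B_c$ of length $b+t$.

\emph{Encoding.} The new right inputs are $G_0,\dots,G_c$ of length $b$
and $H$ of length $s$. Since $u^bH$ has length $ct$, we can cut it as
$u^bH=\sum_{j=1}^cu^{(j-1)t}H_j$ with each $H_j$ of length $t$. Set
\[
 B_j=G_{j-1}-u^tG_j+\eps H_j\qquad(1\le j\le c).
\]

\emph{Decoding.} From the products $AB_j$, form
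\[
 W=\sum_{j=1}^cu^{(j-1)t}AB_j=AG_0-u^{ct}AG_c+\eps u^bAH.
\]
The first $s$ coefficients of $W$ give $AG_0$ modulo $\eps$. The
congruences $u^tAG_j\equiv AG_{j-1}-AB_j\pmod\eps$ then give
$AG_1,\dots,AG_c$ modulo $\eps$, by subtracting and reading off
coefficients. These are $c+1$ copies of $P_{a,b}$.

Neither $AG_0$ nor $u^{ct}AG_c$ has a term of degree $s,\dots,s+b-1$.
So we also obtain
\[
 \eps^{-1}[u^{s+k}]W=[u^{a-1+k}](AH)\qquad(0\le k<b).
\]
These outputs form the tensor $\sum_{i<a,\,k<b}x_iy_{a-1+k-i}z_k$.
Reversing the order of its $s$ variables $y$ and of its $b$ variables $z$
turns it into $\sum_{i<a,\,k<b}x_iy_{i+k}z_k$, which is $P_{a,b}$ with
roles $2$ and $3$ exchanged. The $w$ tensors have only the input $A$ in
common.
\end{proof}

\subsection{Separating with a reusable product}

The idea is to cut the left input of the separator into $w$ intervals and
to give the $i$th interval to the $i$th summand.

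\begin{lemma}[Separation]\label{lem:separate}
If $T_0+\dots+T_{w-1}$ shares role $1$, then for all $a,b\ge1$,
\[
 P_{wa,b}\otimes(T_0+\dots+T_{w-1})\ \dg\
 \bigoplus_{i=0}^{w-1}P_{a,b}\otimes T_i.
\]
\end{lemma}

\begin{proof}
The left side is
\[
 \sum_{0\le i<w}\ \sum_{0\le h<wa}\ \sum_{0\le j<b}
 T_i(X_h,Y_{i,j},Z_{i,h+j}),
\]
where the $X_h$ are disjoint copies of the common list of $x$-variables,
and the $Y_{i,j}$ and $Z_{i,k}$ are disjoint copies of the lists of $y$-
and $z$-variables of $T_i$. Define
\[
 f_i(h)=\sum_{q=1}^i(2h+1-2qa),\qquad F(h)=\max_{0\le i<w}f_i(h).
\]
The $q$th summand is positive if $qa\le h$ and negative otherwise. So for
$0\le h<wa$, the maximum is attained only at $i=\lfloor h/a\rfloor$.

Multiply $X_h$ by $\eps^{F(h)}$, $Y_{i,j}$ by $\eps^{2ij}$, and $Z_{i,k}$
by $\eps^{-f_i(k)}$. Since $f_i(h+j)=f_i(h)+2ij$, the term $(i,h,j)$ is
multiplied by $\eps^{F(h)-f_i(h)}$. This exponent is nonnegative, and it
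is zero exactly when $ia\le h<(i+1)a$. For each $i$, the surviving terms
form a copy of $P_{a,b}\otimes T_i$, with the indices $h$ and $h+j$
shifted by $ia$. Different $i$ now use disjoint variables in all three
roles.
\end{proof}

For $a=1$ the exponent is $(h-i)^2$, and we recover the separation
of~\cite[Proposition~3.1]{openai} as it is stated
in~\cite[Proposition~3.5]{abz} and in the proof
of~\cite[Lemma~3.4]{dlsw}; see also~\cite[Lemma~2.3]{li}. Such quadratic
weights go back to Strassen~\cite{strassen87}.

We next choose the right input long enough to supply the factor $P_{1,c}$
that a splitting needs. For integers $n\ge0$ and $m\ge1$, define the
\emph{separator}
\[
 U_n(m)=P_{w^n,\ c^nm+c^2w^n}.
\]
Note that $U_0(m)=P_{1,m+c^2}\dg P_{1,m}$.

\begin{lemma}[One step]\label{lem:step}
If $T$ splits along role $\ell$ into $T_0,\dots,T_{w-1}$, then for all
$n,m\ge1$,
\[
 U_n(m)^{(\ell)}\otimes T\ \dg\
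 \bigoplus_{i=0}^{w-1}U_{n-1}(m)^{(\ell)}\otimes T_i.
\]
\end{lemma}

\begin{proof}
After a cyclic shift we may assume $\ell=1$. Write $U_{n-1}(m)=P_{a,b}$.
Then $U_n(m)=P_{wa,\,cb+2c^2a}$, and $cb+2c^2a\ge c(b+wa)$ because
$2c\ge w$. So the right input of $U_n(m)$ can hold $c$ polynomials of
length $b$, placed at consecutive multiples of $b+wa$. Their products with
a left input of length $wa$ do not overlap, and hence
$U_n(m)\dg P_{wa,b}\otimes P_{1,c}$. The splitting and
Lemma~\ref{lem:separate} now give
\[
 U_n(m)\otimes T\ \dg\ P_{wa,b}\otimes P_{1,c}\otimes T
 \ \dg\ P_{wa,b}\otimes\sum_iT_i
 \ \dg\ \bigoplus_iP_{a,b}\otimes T_i.\qedhere
\]
\end{proof}

\section{A fixed matrix multiplication identity}

We iterate the gadget to build a tree, and then run three separators down
that tree.

\subsection{From one splitting to a tree}

A \emph{splitting tree} of height $D$ is a complete $w$-ary tree of
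height $D$ with a tensor at each node. Every leaf carries $P_{1,1}=xyz$.
Every inner node is \emph{marked} with a role along which its tensor
splits into the tensors of its children. Put
\[
 \theta=1+\frac3{2c}.
\]

\begin{lemma}[A cheap root]\label{lem:root}
For every $D\ge0$, there is a splitting tree of height $D$ whose root $T$
satisfies $\unit{R_0}\dg T$ for some $R_0\le3c\,\theta^D$.
\end{lemma}

\begin{proof}
Define
\[
 L_0=L_1=1,\qquad
 L_{j+1}=L_{j-1}+\left\lceil\frac{L_j+2L_{j-1}}c\right\rceil\quad(j\ge1).
\]
Apply Lemma~\ref{lem:gadget} with $a=L_j$, $b=L_{j-1}$ and
$t=L_{j+1}-L_{j-1}$. It shows that $P_{L_j,L_{j+1}}$, and hence each of
its role permutations, splits into role permutations of
$P_{L_{j-1},L_j}$. Therefore $P_{L_D,L_{D+1}}$ is the root of a splitting
tree of height $D$.

The numbers $\lambda_j=L_j+c/3$ satisfy $\lambda_0=\lambda_1\le c$ and
$\lambda_{j+1}\le\lambda_{j-1}+(\lambda_j+2\lambda_{j-1})/c$. Since
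\[
 1+\frac{\theta+2}c=1+\frac3c+\frac3{2c^2}\le\theta^2,
\]
induction gives $\lambda_j\le c\,\theta^j$. By
Lemma~\ref{lem:evaluation} we may take $R_0=L_D+L_{D+1}-1$, which is at
most $c(1+\theta)\theta^D\le3c\,\theta^D$.
\end{proof}

\subsection{Construction of the identity}

\begin{theorem}[Independent matrix products from a tree]\label{thm:tree}
Let $T$ be the root of a splitting tree of height $D$, and suppose
$\unit{R_0}\dg T$. Then $\unit R\dg\unit N\otimes M$ for some positive
integers $R,N$ and a matrix product $M$ of volume $v$, where
\[
 \frac RN\le8c^6(D+1)^2R_0
 \qquad\text{and}\qquad
 v\ge\frac18\left(1+\frac2c\right)^D.
\]
\end{theorem}

\begin{proof}
A path from a node down to a leaf has \emph{type} $\bn=(n_1,n_2,n_3)$ if
it contains $n_\ell$ nodes marked $\ell$ for each role $\ell$. Let
$N(Q,\bn)$ be the number of paths of type $\bn$ that start at the node
$Q$. Fix positive integers $m_1,m_2,m_3$, to be chosen below, and put
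\[
 M=M(m_1,m_2,m_3),\qquad
 S_\bn=U_{n_1}(m_1)^{(1)}\otimes U_{n_2}(m_2)^{(2)}\otimes U_{n_3}(m_3)^{(3)}.
\]
We claim that every node $Q$ of height $n_1+n_2+n_3$, identified with its
tensor, satisfies
\begin{equation}\label{eq:induction}
 S_\bn\otimes Q\ \dg\ \unit{N(Q,\bn)}\otimes M.
\end{equation}
We use induction on the height. At a leaf, the claim follows from
$U_0(m)\dg P_{1,m}$ and~\eqref{eq:matrix}. Now let $Q$ have mark $\ell$
and children $Q_0,\dots,Q_{w-1}$. If $n_\ell=0$, then $N(Q,\bn)=0$ and
the claim is trivial. Otherwise, let $\bn'$ be $\bn$ with $n_\ell$
lowered by one. Lemma~\ref{lem:step} gives
\[
 S_\bn\otimes Q\ \dg\ \bigoplus_iS_{\bn'}\otimes Q_i,
\]
and $N(Q,\bn)=\sum_iN(Q_i,\bn')$. This proves~\eqref{eq:induction}.

The $w^D$ paths from the root have at most $(D+1)^2$ types. Choose a most
frequent type $\bn$, so that $N:=N(T,\bn)\ge w^D/(D+1)^2$. Then set
\[
 m_\ell=\lfloor(w/c)^{n_\ell}\rfloor\ge\tfrac12(w/c)^{n_\ell},
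\]
which gives $v\ge(w/c)^D/8$. The two input lengths of
$U_{n_\ell}(m_\ell)$ add up to at most
$(c^2+2)w^{n_\ell}\le2c^2w^{n_\ell}$. By Lemma~\ref{lem:evaluation}, we
have $\unit R\dg S_\bn\otimes T$ with $R\le8c^6w^DR_0$. Composing
with~\eqref{eq:induction} at the root finishes the proof.
\end{proof}

\begin{corollary}[A fixed identity]\label{cor:identity}
Let $\gamma>0$ and $\tau=9/4+\gamma$. One can construct positive integers
$K,V,r$ with $V\ge2$ and $r<V^\tau$, and an integer identity that computes
$K$ independent products of $V\times V$ matrices with $rK$
multiplications.
\end{corollary}

\begin{proof}
Take $c=\max\{2,\lceil5/\gamma\rceil\}$, so that
$\tau\ge\frac94\cdot\frac{c+2}c$. Then
\[
 \frac\tau3\ln\Bigl(1+\frac2c\Bigr)\ \ge\ \frac\tau3\cdot\frac2{c+2}
 \ \ge\ \frac3{2c}\ >\ \ln\theta.
\]
Lemma~\ref{lem:root} and Theorem~\ref{thm:tree} give, for every $D$, a
degeneration $\unit R\dg\unit N\otimes M$ with
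\[
 R/N\le24c^7(D+1)^2\,\theta^D,\qquad v\ge\tfrac18(1+2/c)^D.
\]
Since $(1+2/c)^{\tau/3}>\theta$, these bounds give $v\ge2$ and
$R/N<v^{\tau/3}$ once $D$ is large enough. Fix such a $D$ and apply
Lemma~\ref{lem:exact}.
\end{proof}

\subsection{Integer arithmetic}

It remains to run Strassen's block recursion~\cite{strassen69} on batches
of $K$ products.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the identity of Corollary~\ref{cor:identity}. Each of its
multiplications has a linear form in the left inputs on the left and a
linear form in the right inputs on the right. It therefore stays valid
when the entries are replaced by square blocks.

Let $n$ be a power of $V$, and consider a batch of $K$ products of
$n\times n$ matrices. If $n=1$, multiply directly. Otherwise, cut every
matrix into $V^2$ blocks of side $n/V$ and apply the identity. It calls
for $rK$ block products, which we compute recursively as $r$ batches.
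The remaining work is a fixed number of integer linear combinations of
blocks. The cost of a batch thus satisfies
\[
 C(n)\le r\,C(n/V)+O(n^2).
\]
As $r<V^\tau$ and $\tau>2$, we get $C(n)=O(n^\tau)$. To multiply one pair
of matrices of any size, pad it with zeros to the next power of $V$ and
fill the rest of the batch with zero matrices.
\end{proof}

\begin{remark}[Other rings]
The algorithm never divides, and its constants are integers. It is
therefore correct for matrices over any ring, with the same number of
operations.
\end{remark}

\paragraph{AI Use Statement.}
This paper was written by Claude, an AI system. Its proofs have not been
checked by a proof assistant.

\appendix
\section{Standard results}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
For role permutations, direct sums and tensor products, take the
corresponding permutations, direct sums and Kronecker products of the
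substitutions. For transitivity, suppose $T\dg S\dg Q$, and let the
coefficients of the second substitution lie in $\eps^{-e}\Z[\eps]$, with
$e\ge0$. Replace $\eps$ by $\eps^{3e+1}$ in the first substitution and
then apply the second. The first error term is trilinear, so it loses at
most $3e$ powers of $\eps$ and remains a multiple of $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evaluation}]
Put $s=a+b-1$. As in~\cite{li}, interpolate at the points
$1,\eps,\dots,\eps^{s-1}$:
\[
 A(u)B(u)=\sum_{i=0}^{s-1}A(\eps^i)B(\eps^i)\Lambda_i(u),\qquad
 \Lambda_i(u)=\prod_{j\ne i}\frac{u-\eps^j}{\eps^i-\eps^j}.
\]
Each denominator equals $\pm\eps^{\min(i,j)}(1-\eps^{|i-j|})$, so the
coefficients of $\Lambda_i$ are Laurent series in $\eps$ over $\Z$.
Delete all positive powers of $\eps$ from these series. This leaves a
decoder over $\Z[\eps,\eps^{-1}]$. Since $A(\eps^i)B(\eps^i)$ is
polynomial in $\eps$, the output changes only by a multiple of $\eps$.
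\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Tensoring the given degeneration with its two cyclic shifts gives
$\unit{R^3}\dg\unit{N^3}\otimes M(v,v,v)$. Let its coefficients lie in
$\eps^{-e}\Z[\eps]$, with $e\ge0$. Take the $h$th tensor power, and put
$K=N^{3h}$ and $V=v^h$. Then $\unit K\otimes M(V,V,V)$ is the coefficient
of $\eps^0$ in a sum of $R^{3h}$ products of three linear forms over
$\eps^{-he}\Z[\eps]$.

Expand each form in powers of $\eps$. At most $(3he+1)^2$ triples of
exponents, each at least $-he$, have sum zero. So we obtain an integer
identity with at most $(3he+1)^2R^{3h}$ multiplications. Pad it with zero
terms to $rK$ multiplications, where
\[
 r=\bigl\lceil(3he+1)^2(R/N)^{3h}\bigr\rceil.
\]
Both $(R/N)^3$ and $1$ are smaller than $v^\tau$. Hence $r/V^\tau\to0$ as
$h\to\infty$, and any large enough $h$ will do.
\end{proof}

\end{document}
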